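\documentclass[english]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate]{label=(\alph*)}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\dual[2]{\langle #1,#2\rangle}
\newcommand\R{\mathbb R}
\newcommand\BB{\mathbb B}
\newcommand\UU{\mathcal U}
\newcommand\VV{\mathcal V}
\newcommand\YY{\mathcal Y}
\newcommand\NN{\mathcal N}
\newcommand\CC{\mathcal C}
\newcommand\Xad{X_{\textup{ad}}}
\newcommand\Uad{U_{\textup{ad}}}
\newcommand\dd{\,\mathrm d}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

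\begin{document}

\title{Generic convergence of a penalty-type method for relaxed and
unrelaxed inverse optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a penalty-type method for inverse optimal control due to Mefo Kue,
Mehlitz, and Raasch, which is known to converge subsequentially to stationary
points of a relaxed value function reformulation. With new rules for the step
size and the penalty parameter, and at the same cost per iteration, the method
treats the unrelaxed problem with pointwise control bounds. All accumulation
points are then C-stationary, and no constraint qualification is needed. For
almost every linear term in the upper-level objective, there are only finitely
many C-stationary points, and the whole sequence converges strongly. On average
over this term, accuracy $\delta$ is reached within
$O(\delta^{-1}\log(1/\delta))$ iterations. For a fixed relaxation parameter
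$\varepsilon>0$, we obtain a corresponding convergence result and the bound
$O(\varepsilon^{-1/2}\log(1/\delta))$. The analysis takes place in function
space and uses no Kurdyka--{\L}ojasiewicz inequality, second-order condition, or
strict complementarity. It rests on the fact that the penalized value functions
are differences of convex functions, uniformly in the penalty parameter.
\end{abstract}

\noindent\textbf{MSC (2020):} 49K20, 49M20, 49N45, 90C26, 90C48

\section{Introduction}\label{sec:intro}

A bilevel optimization problem contains a constraint which asks some of the
variables to solve a second, parametric optimization problem. In inverse optimal
control, this lower-level problem is an optimal control problem, and the upper
level selects its parameters so that the optimal state and control match given
observations. A typical model has few parameters, but its controls belong to a
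function space and are subject to pointwise bounds. The bounds make the
dependence of the optimal control on the parameters nonsmooth.

With the aid of the lower-level optimal value function, such a model can be
written as a single-level problem. The latter violates Robinson's constraint
qualification, which is restored if the lower-level optimality gap is allowed to
be as large as some $\varepsilon>0$. In \cite{DHMW}, the limit
$\varepsilon\downarrow0$ is used to show that local minimizers of the original
problem are C-stationary. Mefo Kue, Mehlitz, and Raasch \cite{MMR} designed a
penalty-type method for the relaxed problem, each iteration of which consists of
one lower-level solve, one convex subproblem, and one projection. Their main
result, \cite[Theorem~4.11]{MMR}, says that weak accumulation points are
stationary for the relaxed problem, provided that the method does not stop and
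the step size lies below a threshold which is unknown in advance. It gives
neither convergence of the whole sequence nor a rate, and the treatment of the
unrelaxed problem is posed as an open question in \cite[Section~6]{MMR}.

Let us describe what is known about these questions elsewhere. For
finite-dimensional bilevel problems, the difference-of-convex method of
\cite{YYZZ} converges subsequentially, and convergence of the whole sequence is
obtained in \cite{GYYZZ1,GYYZZ2} under the Kurdyka--{\L}ojasiewicz property.
Penalty methods related to the one from \cite{MMR} are analyzed in
\cite{KKWN,SXC}. They need $O(\delta^{-3})$ iterations to reach a residual
$\delta$ with a penalty parameter of order $1/\delta$, and the bound
$O(\delta^{-2})$ is reported in \cite{JXCC} under regularity assumptions on the
lower-level constraints. The recent paper \cite{YJY} drives the penalty
parameter to infinity. For definable data in finite dimensions, it shows that
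accumulation points are stationary with respect to a conservative field, and
that they are Clarke stationary if the iteration is randomized. In function
space, \cite{YW} obtains C-stationary limits from a Scholtes relaxation,
assuming bounded multipliers. Finally, a generic linear perturbation of a
semialgebraic function has finitely many critical points \cite{DL}, and this
forces various methods to converge \cite{DDJ}. Problems with control bounds in
$L^2$ lie outside the semialgebraic and definable frameworks.

In this paper, we keep the subproblem and the search direction from \cite{MMR},
but we use an explicit step size and choose the penalty parameter differently.
We also display a linear term $\dual vx$ in the upper-level objective, where
$x\in\R^n$ is the unknown parameter. Our main result,
Theorem~\ref{thm:unrelaxed}, concerns the unrelaxed problem with control bounds.
For every $v$, all accumulation points are C-stationary. For almost every $v$,
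the problem has finitely many C-stationary points, and the whole sequence
converges strongly. If $v$ is drawn uniformly from a ball, accuracy $\delta$ is
reached after $O(\delta^{-1}\log(1/\delta))$ iterations on average. This is a
smoothed bound in the sense of \cite{ST}, for fixed $n$, whereas the bounds
quoted above refer to the worst case. Theorem~\ref{thm:relaxed} treats fixed
$\varepsilon>0$ under the assumptions of \cite{MMR}. It gives the conclusion of
\cite[Theorem~4.11]{MMR} for every run, convergence of the whole sequence of
parameters for almost every $v$, and an average iteration bound which is
logarithmic in $1/\delta$. With control bounds, its constant is of order
$\varepsilon^{-1/2}$ in every dimension $n$.

The main new ingredients are two structural results. The optimal control is,
pointwise, a difference of convex functions of the parameter. Moreover, the
nonconvexity of the penalized value functions is compensated by convex functions
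whose Lipschitz constants do not depend on the penalty parameter. The proof uses
the inverse mapping theorem of Vesel\'y and Zaj\'i\v cek \cite{VZ} and their
idea of a control function. We combine these results with the cap covering
technique of Ewald, Larman, and Rogers \cite{ELR}, which was carried over to
pairs of convex bodies and differences of convex functions in \cite{FPR,PZ}.

The paper proceeds as follows. Section~\ref{sec:notation} fixes the notation.
Section~\ref{sec:problem} states the problem and proves the structural result on
the optimal control. The algorithm and its analysis are the subject of
Section~\ref{sec:algorithm}. Section~\ref{sec:example} shows that the iterates
may diverge for an exceptional $v$, and Section~\ref{sec:conclusion} concludes.

\section{Notation}\label{sec:notation}

All Hilbert spaces are real, and their norms and inner products carry no
subscript. For a closed convex set $X$, we write $\proj_X$ for the projection
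and $N_X$ for the normal cone mapping. The closed ball of radius $R$ around
$0\in\R^n$ is $\BB_R$. For a function $\Psi$ of $x\in\R^n$, and possibly of
further variables, we set $\Psi^v:=\Psi+\dual vx$. The oscillation of a function
on a set is the difference between its supremum and its infimum there. For a
convex function $H\colon\R^n\to\R$ and a subgradient $\xi\in\partial H(x)$, let
\[
 \Delta_H(x',x,\xi):=H(x')-H(x)-\dual{\xi}{x'-x}\ge0 .
\]
A quantity depending on $v$ is \emph{at most $C$ on average over $\BB_R$} if it
is bounded above by a Borel function of $v$ whose mean over $\BB_R$ is at most
$C$. We recall that a bounded sequence in $\R^n$ converges if its increments
tend to zero and it has only finitely many accumulation points.

A mapping between Euclidean spaces is \emph{DC} if each component is a
difference of two real-valued convex functions. The following result combines
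\cite[Theorem~5.2]{VZ}, by which the inverse is locally DC, with the theorem of
\cite{Hartman} that a locally DC function on $\R^N$ is DC.

\begin{proposition}\label{prop:inverse}
Let $\Theta\colon\R^N\to\R^N$ be a DC bijection such that $\Theta$ and
$\Theta^{-1}$ are Lipschitz continuous. Then $\Theta^{-1}$ is DC.
\end{proposition}

Let $\Omega$ be a finite measure space, e.g., a bounded domain. Relations between
elements of $L^2(\Omega)$ hold almost everywhere. A mapping
$c\colon\R^N\to L^2(\Omega)$ is \emph{order convex} if
$c(tx+(1-t)x')\le tc(x)+(1-t)c(x')$ for all $x,x'$ and $t\in[0,1]$. It is
\emph{order Lipschitz} with bound $\rho\in L^2(\Omega)$ if
$|c(x)-c(x')|\le\rho\norm{x-x'}$ for all $x,x'$. We say that $c$ \emph{controls}
a mapping $z\colon\R^N\to L^2(\Omega)$ if $c+z$ and $c-z$ are order convex. In
this case,
\begin{equation}\label{eq:pairing}
 \dual{\eta}{z(\cdot)}+\dual{\rho}{c(\cdot)}\ \text{ is convex for all }
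 \eta,\rho\in L^2(\Omega)\text{ with }|\eta|\le\rho,
\end{equation}
because $2(\eta z+\rho c)=(\rho+\eta)(c+z)+(\rho-\eta)(c-z)$.

\section{Problem statement and properties}\label{sec:problem}

We work with the model of \cite{MMR} and eliminate the state $y=Su$ by means of
the solution operator $S$ of the linear state equation. For $x\in\R^n$, the
lower-level problem is
\begin{equation}\label{eq:LL}\tag{LL$(x)$}
 \min_{u\in\Uad}\quad f(x,u):=\frac12\norm{Su-Ex}^2+\frac\sigma2\norm u^2 .
\end{equation}
Let $\varphi(x)$ be its optimal value, and let $g(x,u):=f(x,u)-\varphi(x)$ be the
optimality gap. Given an upper-level objective $F$, put $J(x,u):=F(x,Su,u)$. For
$v\in\R^n$ and $\varepsilon\ge0$, we consider
\begin{equation}\label{eq:IOC}\tag{IOC$_\varepsilon$}
 \min_{x,u}\quad J(x,u)+\dual vx\qquad\text{s.t.}\qquad
 x\in\Xad,\quad u\in\Uad,\quad g(x,u)\le\varepsilon .
\end{equation}
For $\varepsilon=0$, this is the inverse optimal control problem itself, which we
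call (IOC). The following standing assumption comprises the hypotheses of
\cite[Theorem~4.11]{MMR} on the data.

\begin{assumption}\label{ass:standing}
The spaces $\UU$, $\YY$, and $\VV$ are Hilbert spaces with
$\YY\hookrightarrow\VV$, the operators $S\colon\UU\to\YY$ and
$E\colon\R^n\to\VV$ are linear and continuous, and $\sigma>0$. The sets
$\Xad\subset\R^n$ and $\Uad\subset\UU$ are nonempty, closed, convex, and bounded.
The function $F\colon\R^n\times\YY\times\UU\to\R$ is convex and has a Lipschitz
continuous Fr\'echet derivative.
\end{assumption}

We regard $S$ as an operator into $\VV$ and set $K:=S^*S$ and $T:=S^*E$. Then
\[
 f'_x(x,u)=E^*Ex-T^*u,\qquad f'_u(x,u)=Ku+\sigma u-Tx .
\]
The function $J$ is convex with Lipschitz continuous gradient, so $J$ and $J'$
are bounded on $\Xad\times\Uad$. Let $C_J$ bound $\norm{J'_x}$ and $\norm{J'_u}$
on this set. Let $L_J\ge1$ be a Lipschitz constant of $J'_x$, and fix $L_E>0$
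with $L_E\ge\norm E^2$. Our second assumption is in force only where we say so.

\begin{assumption}\label{ass:box}
We have $\UU=L^2(\Omega)$ and $\Uad=\{u\mid a\le u\le b\}$ with
$a,b\in L^2(\Omega)$. The operator $K$ is Hilbert--Schmidt. There is
$\bar q\in L^2(\Omega)$ with $|J'_u(x,u)|\le\bar q$ for all
$(x,u)\in\Xad\times\Uad$.
\end{assumption}

For example, let $S$ solve the Poisson equation with homogeneous Dirichlet
conditions on a bounded domain of dimension at most three, let
$\VV=L^2(\Omega)$, and let
\[
 F(x,y,u)=\frac12\norm{y-y_{\textup o}}^2+\frac\varsigma2\norm{u-u_{\textup o}}^2
 +F_0(x),\qquad \varsigma\ge0 .
\]
Then $S=S^*$ is bounded from $L^2(\Omega)$ to $L^\infty(\Omega)$ and hence
Hilbert--Schmidt on $L^2(\Omega)$. Moreover, $|J'_u|$ is at most a constant plus
$\varsigma(|a|+|b|+|u_{\textup o}|)$. Thus, Assumption~\ref{ass:box} holds for
all bounds $a\le b$ and all observations in $L^2(\Omega)$. This includes the
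test problem of \cite[Section~5]{MMR}.

\subsection{The lower-level problem}

By \cite[Lemmas~4.1 and~4.3]{DHMW}, see also
\cite[Propositions~3.2 and~3.3]{MMR}, problem \eqref{eq:LL} has a unique solution
$u(x)$, the mapping $u(\cdot)$ is Lipschitz continuous, and $\varphi$ is convex
and differentiable with $\varphi'(x)=f'_x(x,u(x))$. Strong convexity gives
\begin{equation}\label{eq:growth}
 g(x,u)\ge\frac\sigma2\norm{u-u(x)}^2\qquad\text{for all }u\in\Uad .
\end{equation}
Under Assumption~\ref{ass:box}, the projection onto $\Uad$ acts pointwise as
$\Pi(s):=\frac12(a+b+|s-a|-|s-b|)$, and $u(x)$ is characterized by
\begin{equation}\label{eq:z}
 u(x)=\Pi(z(x)),\qquad \sigma z(x)=Tx-Ku(x).
\end{equation}
We next show that $z$ is a difference of order convex mappings. No smallness of
$K/\sigma$ is required.

\begin{proposition}\label{prop:dc}
Under Assumption~\ref{ass:box}, there is a mapping
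$c\colon\R^n\to L^2(\Omega)$ which controls $z$.
\end{proposition}
\begin{proof}
By the spectral theorem, $K=QQ^*+\sigma K_0$, where $Q\colon\R^m\to L^2(\Omega)$
is linear and $K_0$ is positive semidefinite with Hilbert--Schmidt norm at most
$1/2$. Let $K_+$ and $K_-$ be the integral operators whose kernels are the
positive and the negative part of the kernel of $K_0$. Then $K_0=K_+-K_-$ and
$\bar K:=K_++K_-$ have norm at most $1/2$. For $\zeta=(x,s)\in\R^{n+m}$, put
$M\zeta:=(Tx-Qs)/\sigma$. By the contraction principle, the equation
\begin{equation}\label{eq:ztilde}
 \tilde z(\zeta)=M\zeta-K_0\Pi(\tilde z(\zeta))
\end{equation}
defines a mapping $\tilde z\colon\R^{n+m}\to L^2(\Omega)$.

We first construct a control for $\tilde z$. Write
$\pi(s):=\frac12(|s-a|+|s-b|)$, and suppose that $\hat c$ controls some mapping
$\hat z$. Then $\hat c+|\hat z-a|=\max\{\hat c+\hat z-a,\hat c-\hat z+a\}$ is
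order convex, and so is $\hat c+|\hat z-b|$. Up to constants, these are the
mappings $\hat c+\pi(\hat z)\pm\Pi(\hat z)$. Thus, $\hat c+\pi(\hat z)$ controls
$\Pi(\hat z)$. As $K_+$ and $K_-$ preserve order, $\bar K(\hat c+\pi(\hat z))$
controls $K_0\Pi(\hat z)$. Starting from $z_0=c_0=0$, define
\[
 z_{j+1}:=M-K_0\Pi(z_j),\qquad c_{j+1}:=\bar K(c_j+\pi(z_j)).
\]
By induction, $c_j$ controls $z_j$. At each $\zeta$, we have $z_j\to\tilde z$ and
$c_j\to\tilde c:=\sum_{i\ge1}\bar K^i\pi(\tilde z)$ in $L^2(\Omega)$. Hence,
$\tilde c$ controls $\tilde z$. Furthermore, \eqref{eq:ztilde} gives
$|\tilde z(\zeta)-\tilde z(\zeta')|\le|M(\zeta-\zeta')|
+\bar K|\tilde z(\zeta)-\tilde z(\zeta')|$, and iterating this estimate yields
\[
 |\tilde z(\zeta)-\tilde z(\zeta')|\le\sum_{i\ge0}\bar K^i|M(\zeta-\zeta')| .
\]
Since $M$ is linear on a finite-dimensional space, $\tilde z$ is order Lipschitz,
and so is $\tilde c$.

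Next, we eliminate $s$. Put $\tilde u:=\Pi(\tilde z)$ and
$\Theta(x,s):=(x,s-Q^*\tilde u(x,s))$. This mapping is Lipschitz continuous, and
it is DC by \eqref{eq:pairing}, since $\tilde u$ has a control. Fix $x$, and let
$\delta\tilde z$ and $\delta\tilde u$ be the increments caused by an increment
$\delta s$. By \eqref{eq:ztilde} and the monotonicity of $\Pi$,
\[
 -\dual{Q^*\delta\tilde u}{\delta s}
 =\sigma\dual{\delta\tilde u}{\delta\tilde z}
 +\sigma\dual{\delta\tilde u}{K_0\delta\tilde u}\ge0 .
\]
So the second block of $\Theta$ is strongly monotone in $s$ with modulus one.
Consequently, $\Theta$ is bijective with Lipschitz continuous inverse. By
Proposition~\ref{prop:inverse}, the mapping $\zeta(x):=\Theta^{-1}(x,0)$ is DC.
At $\zeta(x)$, we have $s=Q^*\tilde u$, so \eqref{eq:ztilde} turns into
\eqref{eq:z}. This shows $z=\tilde z\circ\zeta$.

Finally, write each component of $\zeta(\cdot)$ as a difference of two convex
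functions, and let $k$ be the sum of all these functions. For
$x_t:=tx+(1-t)x'$ with $t\in[0,1]$, we then have
\[
 \norm{\zeta(x_t)-t\zeta(x)-(1-t)\zeta(x')}\le tk(x)+(1-t)k(x')-k(x_t).
\]
The mappings $\tilde c\pm\tilde z$ are order convex and order Lipschitz with some
common bound $\rho$. By the last estimate,
$(\tilde c\pm\tilde z)\circ\zeta+\rho k$ is order convex. Hence,
$c:=\tilde c\circ\zeta+\rho k$ controls $z$.
\end{proof}

\subsection{The upper-level problem}

For $\varepsilon>0$, a feasible point $(x,u)$ of \eqref{eq:IOC} is
\emph{stationary} if some $\lambda\ge0$ satisfies
\begin{equation}\label{eq:KKT}
\begin{aligned}
 0&\in J'_x(x,u)+v+\lambda T^*(u(x)-u)+N_{\Xad}(x),\\
 0&\in J'_u(x,u)+\lambda f'_u(x,u)+N_{\Uad}(u),\qquad
 \lambda\,(g(x,u)-\varepsilon)=0 .
\end{aligned}
\end{equation}
This is the system of \cite[Proposition~4.1]{MMR} with the state and the adjoint
state eliminated.

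For $\varepsilon=0$, we use the C-stationarity conditions from \cite{DHMW}, again
in reduced form. Let Assumption~\ref{ass:box} hold. For $x\in\Xad$, let
$D_\infty(x)$ be the set of all vectors $J'_x(x,u(x))+T^*\mu$, where
$\mu,\nu\in L^2(\Omega)$ satisfy
\begin{equation}\label{eq:C}
\begin{gathered}
 K\mu+\sigma\mu+\nu=J'_u(x,u(x)),\qquad \mu\nu\ge0,\\
 \nu=0\ \text{ on }\{a<z(x)<b\},\qquad \mu=0\ \text{ on }\{z(x)\notin[a,b]\}.
\end{gathered}
\end{equation}
The two sets in the second line are the inactive and the strongly active set of
\eqref{eq:LL}. The pair $(x,u(x))$ is \emph{C-stationary} for (IOC) if
$0\in D_\infty(x)+v+N_{\Xad}(x)$.

Put $p:=J'_u(x,u(x))-K\mu$, so that the first equation reads $\sigma\mu+\nu=p$.
A pointwise inspection shows that $\mu$ solves \eqref{eq:C} for some $\nu$ if and
only if there is a measurable function $\theta\colon\Omega\to[0,1]$ with
\begin{equation}\label{eq:theta}
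 \sigma\mu=\theta p,\qquad\theta=1\ \text{ on }\{a<z(x)<b\},\qquad
 \theta=0\ \text{ on }\{z(x)\notin[a,b]\}.
\end{equation}
Testing the first equation of \eqref{eq:C} with $\mu$ also gives
$\norm\mu\le C_J/\sigma$.

\section{A penalty-type solution algorithm}\label{sec:algorithm}

We investigate the penalized subproblem in Section~\ref{sec:penalized} and cover
sets of nearly stationary points in Section~\ref{sec:covering}. The method is
stated in Section~\ref{sec:construction} and analyzed in
Section~\ref{sec:analysis}.

\subsection{Analysis of the penalized subproblem}\label{sec:penalized}

For $x\in\R^n$ and $\alpha>0$, let $u_\alpha(x)$ be the unique solution and
$\psi_\alpha(x)$ the optimal value of
\begin{equation}\label{eq:PP}\tag{PP$_\alpha(x)$}
 \min_{u\in\Uad}\quad J(x,u)+\alpha g(x,u).
\end{equation}
Up to a constant, this is the subproblem of \cite{MMR}. We set
$L_\alpha:=L_J+\alpha L_E$ and
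\begin{gather*}
 \mu_\alpha(x):=\alpha(u(x)-u_\alpha(x)),\qquad
 D_\alpha(x):=J'_x(x,u_\alpha(x))+T^*\mu_\alpha(x),\\
 \Gamma_\alpha(x,x'):=f(x',u_\alpha(x))-\varphi(x)-\dual{\varphi'(x)}{x'-x}.
\end{gather*}
None of these objects depends on $v$ or $\varepsilon$. Since $\varphi$ is convex
and $f$ is quadratic, we have, with $d:=x'-x$,
\begin{equation}\label{eq:Gamma}
 0\le g(x',u_\alpha(x))\le\Gamma_\alpha(x,x')
 =g(x,u_\alpha(x))+\frac1\alpha\dual{T^*\mu_\alpha(x)}d+\frac12\norm{Ed}^2 .
\end{equation}
We begin with some estimates of a standard type, cf.\
\cite[Section~4.2]{MMR} and \cite{KKWN}.

\begin{proposition}\label{prop:basic}
Let $\alpha,\alpha'>0$ and $C_0:=2C_J^2/\sigma$.
\begin{enumerate}
\item For $x\in\Xad$, we have $\norm{\mu_\alpha(x)}\le2C_J/\sigma$,
 $g(x,u_\alpha(x))\le C_0/\alpha^2$, and
 $\norm{D_\alpha(x)}\le W:=C_J(1+2\norm T/\sigma)$. The function
 $\alpha\mapsto\psi_\alpha(x)+C_0/\alpha$ is nonincreasing.
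\item For $x,x'\in\R^n$ and $d:=x'-x$, we have
 \begin{align}
  \psi_\alpha(x')&\ge\psi_\alpha(x)+\dual{D_\alpha(x)}d
  -\frac{\alpha L_E}2\norm d^2,\label{eq:lower}\\
  \psi_\alpha(x')&\le J(x',u_\alpha(x))+\alpha\Gamma_\alpha(x,x')
  \le\psi_\alpha(x)+\dual{D_\alpha(x)}d+\frac{L_\alpha}2\norm d^2 .
  \label{eq:upper}
 \end{align}
 In particular, $D_\alpha=\psi'_\alpha$ is Lipschitz continuous with constant
 $L_\alpha$.
\item There is a constant $C$, depending only on the data, such that
 \[
  \alpha\norm{u_\alpha(x)-u_{\alpha'}(x')}
  \le C\bigl((1+\alpha)\norm{x-x'}+|\alpha-\alpha'|\bigr)
  \qquad\text{for all }x,x'\in\Xad .
 \]
\end{enumerate}
\end{proposition}
\begin{proof}
Comparing $u_\alpha(x)$ with $u(x)$ in \eqref{eq:PP} gives
$\alpha g(x,u_\alpha(x))\le C_J\norm{u_\alpha(x)-u(x)}$. Together with
\eqref{eq:growth}, this yields the three bounds in (a). For $\alpha'>\alpha$,
inserting $u_\alpha(x)$ into the problem with parameter $\alpha'$ shows
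$\psi_{\alpha'}(x)-\psi_\alpha(x)\le C_0(\alpha'-\alpha)/\alpha^2$. Summing this
over finer and finer partitions of $[\alpha,\alpha']$, we obtain
$\psi_{\alpha'}(x)-\psi_\alpha(x)\le C_0/\alpha-C_0/\alpha'$.

By convexity of $J+\alpha f$ and optimality of $u_\alpha(x)$, each $u\in\Uad$
satisfies
\[
 (J+\alpha f)(x',u)\ge(J+\alpha f)(x,u_\alpha(x))
 +\dual{(J'_x+\alpha f'_x)(x,u_\alpha(x))}d .
\]
Moreover,
$\varphi(x')\le f(x',u(x))=\varphi(x)+\dual{\varphi'(x)}d+\frac12\norm{Ed}^2$.
These two estimates give \eqref{eq:lower}. Estimate \eqref{eq:upper} follows from
\eqref{eq:Gamma} and the descent lemma for $J(\cdot,u_\alpha(x))$. A two-sided
Taylor estimate with constant $L_\alpha$ on $\R^n$ implies that the gradient has
Lipschitz constant $L_\alpha$.

For (c), put $u':=u_{\alpha'}(x')$. We add the variational inequalities for
$u_\alpha(x)$ and $u'$ and use strong monotonicity to find
\[
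 \alpha\sigma\norm{u_\alpha(x)-u'}\le\norm{J'_u(x,u')-J'_u(x',u')}
 +\alpha\norm{T(x-x')}+|\alpha-\alpha'|\,\norm{f'_u(x',u')}.\qedhere
\]
\end{proof}

To include the unrelaxed problem, set $\psi_\infty(x):=J(x,u(x))$. We say that a
convex function $H\colon\R^n\to\R$ \emph{compensates} $\psi_\alpha$,
$\alpha\in(0,\infty]$, if the following holds. For each $x\in\Xad$ and for
$D=D_\alpha(x)$, or for each $D\in D_\infty(x)$ if $\alpha=\infty$, there is
$\xi\in\partial H(x)$ with
\begin{equation}\label{eq:compensation}
 \psi_\alpha(x')\ge\psi_\alpha(x)+\dual D{x'-x}-\Delta_H(x',x,\xi)
 \qquad\text{for all }x'\in\Xad .
\end{equation}
By \eqref{eq:lower}, the function $\frac12\beta L_E\norm\cdot^2$ compensates
$\psi_\alpha$ whenever $\alpha\le\beta<\infty$, but its slopes grow with $\beta$.
In the presence of control bounds, this growth can be avoided.

\begin{proposition}\label{prop:uniform}
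Under Assumption~\ref{ass:box}, there are convex functions
$H_\beta\colon\R^n\to\R$, $\beta\in(0,\infty]$, such that $H_\beta$ compensates
$\psi_\alpha$ for all $\alpha\in[\beta,2\beta]$, and the subgradients of
$H_\beta$ at points of $\Xad$ are bounded independently of $\beta$.
\end{proposition}
\begin{proof}
Let $\bar k(\omega)$ be the $L^2$-norm of the kernel of $K$ with first argument
fixed at $\omega$, and put $\varpi:=\bar q+2C_J\bar k/\sigma\in L^2(\Omega)$. For
almost every $\omega$, which we suppress in the notation, define a convex
function $h\colon\R\to\R$ by $h(0)=0$ and
\[
 h'(s)=2\proj_{[-\varpi,\varpi]}\bigl(\beta\sigma(s-a)\bigr)
      +2\proj_{[-\varpi,\varpi]}\bigl(\beta\sigma(s-b)\bigr).
\]
For $\beta=\infty$, this is read as $h'(s)=2\varpi(\sign(s-a)+\sign(s-b))$ for
almost every $s$. In either case, $|h'|\le4\varpi$. With $c$ from
Proposition~\ref{prop:dc}, set
\[
 H_\beta(x):=\int_\Omega h(z(x))\dd\omega+4\dual\varpi{c(x)} .
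\]
Given $x\in\R^n$ and a measurable selection $\eta\in\partial h(z(x))$, consider
\[
 \ell(x'):=\int_\Omega h(z(x))\dd\omega+\dual\eta{z(x')-z(x)}
 +4\dual\varpi{c(x')} .
\]
This function is convex by \eqref{eq:pairing}, it lies below $H_\beta$, and
$\ell(x)=H_\beta(x)$. Hence, $H_\beta$ is convex. Any $\xi\in\partial\ell(x)$
belongs to $\partial H_\beta(x)$ and satisfies
\begin{equation}\label{eq:bregman}
 \int_\Omega\bigl[h(z(x'))-h(z(x))-\eta\,(z(x')-z(x))\bigr]\dd\omega
 =H_\beta(x')-\ell(x')\le\Delta_{H_\beta}(x',x,\xi).
\end{equation}
We have $|H_\beta(x)|\le4\norm\varpi\norm{z(x)}+4|\dual\varpi{c(x)}|$, and the
right-hand side is continuous in $x$ and independent of $\beta$. This gives the
uniform bound on the subgradients.

It remains to verify \eqref{eq:compensation}. Fix $x\in\Xad$. If $\alpha<\infty$,
let $\hat u:=u_\alpha(x)$ and $\mu:=\mu_\alpha(x)$. If $\alpha=\infty$, let
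$\hat u:=u(x)$, and let $\mu$ be any solution of \eqref{eq:C}. In both cases, put
\[
 q:=J'_u(x,\hat u),\qquad p:=q-K\mu,\qquad D:=J'_x(x,\hat u)+T^*\mu .
\]
As $\norm\mu\le2C_J/\sigma$, we have $|p|\le\varpi$. Convexity of $J$ gives
\begin{equation}\label{eq:Jconvex}
 J(x',u)\ge J(x,\hat u)+\dual{J'_x(x,\hat u)}{x'-x}+\dual q{u-\hat u}.
\end{equation}
We will find functions $\chi\colon\R\to\R$, depending on $\omega$, and a
measurable $\eta\in\partial h(z(x))$ such that, for all $x'$,
\begin{equation}\label{eq:minorant}
\begin{aligned}
 \psi_\alpha(x')-\psi_\alpha(x)\ge{}&\dual{J'_x(x,\hat u)}{x'-x}
 +\dual{K\mu}{u(x')-u(x)}\\
 &+\int_\Omega\bigl[\chi(z(x'))-\chi(z(x))\bigr]\dd\omega
\end{aligned}
\end{equation}
and
\begin{equation}\label{eq:scalar}
 \chi+h\ \text{ is convex},\qquad\sigma\mu+\eta\in\partial(\chi+h)(z(x)).
\end{equation}
This suffices. Indeed, \eqref{eq:z} gives
$\dual{K\mu}{u(x')-u(x)}=\dual{T^*\mu}{x'-x}-\dual{\sigma\mu}{z(x')-z(x)}$. By
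\eqref{eq:scalar}, the right-hand side of \eqref{eq:minorant} is therefore at
least $\dual D{x'-x}$ minus the integral in \eqref{eq:bregman}, and
\eqref{eq:compensation} follows.

For $\alpha=\infty$, take $\chi(s):=p\,\Pi(s)$. Then \eqref{eq:minorant} is
\eqref{eq:Jconvex} with $u=u(x')$. The function $\theta$ from \eqref{eq:theta}
can be written as $\frac12(s_a-s_b)$, where $s_a$ and $s_b$ are measurable
subgradients of $|\cdot-a|$ and $|\cdot-b|$ at $z(x)$. Up to a constant,
$(\chi+h)(s)$ equals $(2\varpi+\frac p2)|s-a|+(2\varpi-\frac p2)|s-b|$. So
\eqref{eq:scalar} holds with $\eta:=2\varpi(s_a+s_b)$.

For $\alpha<\infty$, the optimality condition of \eqref{eq:PP} is
$\hat u=\Pi((Tx-K\hat u-q/\alpha)/\sigma)$. Since $\hat u=u(x)-\mu/\alpha$, it
can be written as
\begin{equation}\label{eq:ualpha}
 u_\alpha(x)=\Pi\Bigl(z(x)-\frac p{\alpha\sigma}\Bigr).
\end{equation}
We take
\[
 \chi(s):=\min_{t\in[a,b]}\Bigl[pt+\frac{\alpha\sigma}2(t-s)^2\Bigr]
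 -\frac{\alpha\sigma}2(\Pi(s)-s)^2 .
\]
For $u\in\Uad$ and $e:=u-u(x')$, expanding $f(x',\cdot)$ around $u(x')$ gives
\[
 \alpha g(x',u)=\frac\alpha2\dual{Ke}e
 +\frac{\alpha\sigma}2\bigl(\norm{u-z(x')}^2-\norm{u(x')-z(x')}^2\bigr).
\]
Here we use
$\frac\alpha2\dual{Ke}e\ge-\dual{K\mu}e-\frac1{2\alpha}\dual{K\mu}\mu$, add
\eqref{eq:Jconvex}, and minimize over $u\in\Uad$. This yields
\[
 \psi_\alpha(x')\ge\text{const}+\dual{J'_x(x,\hat u)}{x'-x}+\dual{K\mu}{u(x')}
 +\int_\Omega\chi(z(x'))\dd\omega .
\]
Equality holds for $x'=x$: both estimates are exact at $(x,\hat u)$, and $\hat u$
attains the pointwise minimum by \eqref{eq:ualpha}. This proves
\eqref{eq:minorant}. Next,
\[
 \chi'(s)=\alpha\sigma\Bigl(\Pi(s)-\Pi\Bigl(s-\frac p{\alpha\sigma}\Bigr)\Bigr),
\]
so $\chi'(z(x))=\sigma\mu$. The function $\chi'$ is piecewise affine with
$|\chi''|\le\alpha\sigma\le2\beta\sigma$. Moreover, $\chi''(s)=0$ unless $s$ lies
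within distance $|p|/(\alpha\sigma)\le\varpi/(\beta\sigma)$ of $a$ or $b$, and in
that region $h''\ge2\beta\sigma$ almost everywhere. Hence, \eqref{eq:scalar}
holds with $\eta:=h'(z(x))$.
\end{proof}

\subsection{Covering nearly stationary points}\label{sec:covering}

Let $\Psi\colon\Xad\to\R$ be any function, let $H\colon\R^n\to\R$ be convex, and
let $t\ge0$. We denote by $Z_t(\Psi,H;v)$ the set of all $x\in\Xad$ for which
some $\xi\in\partial H(x)$ satisfies
\begin{equation}\label{eq:Z}
 \Psi^v(x')\ge\Psi^v(x)-\Delta_H(x',x,\xi)-\norm{x'-x}^2-t
 \qquad\text{for all }x'\in\Xad .
\end{equation}
The next lemma is a version of the covering arguments in \cite{ELR,FPR,PZ}, and
its last assertion is essentially contained in \cite{FPR}. Since we also need the
tolerance $t$ and the bound on the oscillation, we give a full proof.

\begin{lemma}\label{lem:cover}
Let $\Lambda\ge1$ be such that $\BB_\Lambda$ contains $\Xad$ and all subgradients
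of $H$ at points of $\Xad$, and let $t\in(0,\Lambda]$. Then there is a Borel
function $\NN_t\ge0$ on $\R^n$ with
$\int\NN_t\dd v\le\vol(\BB_{1040\Lambda})$ and the following property. For each
$v\in\BB_\Lambda$, the set $Z_t(\Psi,H;v)$ is a union of at most $\NN_t(v)$
pieces. Each piece has diameter at most $3\sqrt t$, and the oscillation of
$\Psi^v$ on it is at most $9t$.

In particular, $Z_0(\Psi,H;v)$ is finite for almost every $v\in\R^n$.
\end{lemma}
\begin{proof}
Call $(x,v,\xi)$ admissible if $x\in\Xad$, $v\in\BB_\Lambda$,
$\xi\in\partial H(x)$, and \eqref{eq:Z} holds. We may assume that such triples
exist. To each of them, we attach $p_1:=\xi+2x$, $p_2:=p_1-v$, and $w:=p_1+p_2$.
Taking suprema over all admissible triples, define on $\R^n$
\begin{align*}
 G_1(x')&:=\norm{x'}^2+\sup\bigl[H(x)+\dual\xi{x'-x}\bigr],\\
 G_2(x')&:=\sup\bigl[\Psi(x)+G_1(x)-t+\dual{p_2}{x'-x}\bigr].
\end{align*}
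For an admissible triple, we have $G_1(x)=H(x)+\norm x^2$. Applying \eqref{eq:Z}
for all other triples at this point $x$, we find
\begin{equation}\label{eq:sandwich}
 \Psi(x)-t\le G_2(x)-G_1(x)\le\Psi(x).
\end{equation}
Thus, $G_1$ and $G_2$ are finite and convex. Their sum $G$ equals $\norm\cdot^2$
plus a convex function with Lipschitz constant $5\Lambda$. The remainders
$R_j:=G_j-G_j(x)-\dual{p_j}{\cdot-x}$ of an admissible triple satisfy
\begin{equation}\label{eq:remainders}
 R_1\ge0,\qquad R_2\ge-t\qquad\text{on }\R^n .
\end{equation}

For any $w\in\R^n$, let $G_w:=G-\dual w\cdot$, let $x_w$ be its minimizer, and
consider the cap $\CC(w):=\{G_w\le\min G_w+2t\}$. It is convex and compact,
contains $x_w$ in its interior, and has diameter at most
$2\sqrt{2t}\le3\sqrt t$. Let $|q|_w$ be the oscillation of $\dual q\cdot$ on
$\CC(w)$. This defines a norm on $\R^n$. We claim that $|w'-w|_w\le t$ implies
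\begin{equation}\label{eq:caps}
\begin{gathered}
 \{G_{w'}\le\min G_{w'}+t\}\subset\CC(w)\subset\{G_{w'}\le\min G_{w'}+3t\},\\
 \tfrac12|\cdot|_w\le|\cdot|_{w'}\le2|\cdot|_w .
\end{gathered}
\end{equation}
Indeed, each boundary point $x'$ of $\CC(w)$ satisfies
$G_{w'}(x')\ge G_{w'}(x_w)+t$. By convexity,
$G_{w'}(x_w+\lambda(x'-x_w))\ge G_{w'}(x_w)+\lambda t$ for $\lambda\ge1$. This
gives the first inclusion as well as $\CC(w')\subset x_w+2(\CC(w)-x_w)$. In
particular, $x_{w'}\in\CC(w)$. As the oscillation of $G_{w'}$ on $\CC(w)$ is at
most $3t$, the second inclusion follows, and then
$\frac12(x_{w'}+\CC(w))\subset\CC(w')$ by convexity. The two relations between
$\CC(w)$ and $\CC(w')$ yield the comparison of the norms.

Now let $w$ belong to an admissible triple, and put
$\mathcal B(w):=\{w'\mid|w'-w|_w\le t/5\}$. By \eqref{eq:remainders}, we have
$G_w(x)\le\min G_w+t$, so $x\in\CC(w)\subset\BB_{4\Lambda}$. Each
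$w'\in\mathcal B(w)$ is a subgradient of $G$ at $x_{w'}\in\CC(w)$, whence
$\mathcal B(w)\subset\BB_{13\Lambda}$. Also, $\mathcal B(w)$ contains a Euclidean
ball of radius $\sqrt t/15$. We can therefore choose a finite maximal family of
admissible triples $(x_i,v_i,\xi_i)$ whose sets $\mathcal B(w_i)$ are pairwise
disjoint. Define
\[
 \NN_t(v):=\#\{i\mid|v-v_i|_{w_i}\le16t\}.
\]
Then $\int\NN_t\dd v=80^n\sum_i\vol(\mathcal B(w_i))\le\vol(\BB_{1040\Lambda})$.

Let $(x,v,\xi)$ be admissible. By maximality, $\mathcal B(w)$ meets some
$\mathcal B(w_i)$, and we assign the triple to this index $i$. Using
\eqref{eq:caps} twice at a common point gives $|\cdot|_{w_i}\le4|\cdot|_w$, so
$|w-w_i|_{w_i}\le4t/5+t/5=t$. By \eqref{eq:caps} again, $x\in\CC(w_i)$ and
$R_1+R_2=G_w-G_w(x)\le3t$ on $\CC(w_i)$. In view of \eqref{eq:remainders}, each
$R_j$ has oscillation at most $4t$ there. The function $G_2-G_1+\dual v\cdot$
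differs from $R_2-R_1$ by a constant, so its oscillation on $\CC(w_i)$ is at most
$8t$. The same is true for $v_i$ in place of $v$, and hence
$|v-v_i|_{w_i}\le16t$. For fixed $v$, at most $\NN_t(v)$ indices thus occur. The
points assigned to one index form a piece, and \eqref{eq:sandwich} bounds the
oscillation of $\Psi^v$ on it by $9t$.

Finally, $Z_0\subset Z_t$ and the bound on the diameters give
$\#Z_0(\Psi,H;v)\le\liminf_{j\to\infty}\NN_{1/j}(v)$ for $v\in\BB_\Lambda$. By
Fatou's lemma, this is finite for almost every such $v$, and $\Lambda$ may be
taken arbitrarily large.
\end{proof}

\subsection{Construction of the algorithm}\label{sec:construction}

We first explain why the rule for the penalty parameter has to be changed even
for $\varepsilon>0$.

\begin{remark}\label{rem:original}
Algorithm~4.6 of \cite{MMR} takes its penalty parameters from the set
$\{\alpha_0\gamma^j\mid j\ge0\}$ and stops at the first feasible iterate, which
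need not be stationary, see \cite[Remark~4.8]{MMR}. In the situation of
\cite[Theorem~4.11]{MMR}, the proof given there produces some $\alpha$ in this
set and $x\in\Xad$ with $0\in D_\alpha(x)+v+N_{\Xad}(x)$ and
$g(x,u_\alpha(x))=\varepsilon$. By \eqref{eq:lower}, such a point lies in
$Z_0(\psi_\alpha,\frac12\alpha L_E\norm\cdot^2;v)$. Lemma~\ref{lem:cover} thus
shows that, for given $\alpha_0$ and $\gamma$ and almost every $v$, this
situation can arise for at most countably many $\varepsilon$.
\end{remark}

For $\varepsilon=0$, we enlarge the penalty parameter whenever the residual is
small. For $\varepsilon>0$, we determine it from an approximate complementarity
condition for $\Gamma_\alpha$. The latter arises from the gap by linearizing
$\varphi$, as in \cite{YYZZ}.

\begin{algorithm}[Penalty-type method for \eqref{eq:IOC}, $\varepsilon\ge0$]
\label{alg}
Choose $x_0\in\Xad$. If $\varepsilon=0$, choose $\alpha_0>0$ and $\gamma>1$. If
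$\varepsilon>0$, choose $\kappa\in(0,1)$. For $k=0,1,\ldots$, do the following.
\begin{enumerate}[label=\arabic*.]
\item Compute $u(x_k)$. For $\alpha>0$, abbreviate
 $x_k(\alpha):=\proj_{\Xad}\bigl(x_k-(D_\alpha(x_k)+v)/L_\alpha\bigr)$.
\item If $\varepsilon>0$, find $\alpha_k>0$ such that
 $V_k:=\Gamma_{\alpha_k}(x_k,x_k(\alpha_k))$ satisfies
 \begin{equation}\label{eq:accept}
  0\le\alpha_k(\varepsilon-V_k)\le\tau_k:=\varepsilon\kappa^k .
 \end{equation}
\item Set $u_k:=u_{\alpha_k}(x_k)$, $x_{k+1}:=x_k(\alpha_k)$, and
 $r_k:=L_{\alpha_k}\norm{x_{k+1}-x_k}$.
\item If $\varepsilon=0$, set $\alpha_{k+1}:=\gamma\alpha_k$ if
 $r_k\le1/\alpha_k$, and $\alpha_{k+1}:=\alpha_k$ otherwise.
\end{enumerate}
\end{algorithm}

For $\varepsilon=0$, an iteration costs one lower-level solve, one subproblem,
and one projection, exactly as in \cite{MMR}. For $\varepsilon>0$, the
lower-level problem is still solved only once, but Step~2 needs one subproblem
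and one projection for each trial value of $\alpha$.

\begin{lemma}\label{lem:alpha}
Let $\varepsilon>0$ and $v\in\BB_R$. Then Step~2 can be carried out by bisection
with $O(1+k+|\log\varepsilon|)$ trials. Every $\alpha_k$ satisfying
\eqref{eq:accept} obeys $\alpha_k\le\bar\alpha:=1+C_1/\sqrt\varepsilon$, where
$C_1$ depends only on the data and $R$.
\end{lemma}
\begin{proof}
Put $V(\alpha):=\Gamma_\alpha(x_k,x_k(\alpha))$. We have
$\norm{x_k(\alpha)-x_k}\le(W+R)/(\alpha L_E)$. Hence, \eqref{eq:Gamma} and
Proposition~\ref{prop:basic}(a) give $0\le V(\alpha)\le C_1^2/\alpha^2$ for a
suitable $C_1$. So \eqref{eq:accept} implies
$\alpha_k^2\le\alpha_k+C_1^2/\varepsilon$, and thus $\alpha_k\le\bar\alpha$.

If $V(\kappa^k)\le\varepsilon$, then $\alpha_k:=\kappa^k$ is acceptable.
Otherwise, bisect $[\kappa^k,\bar\alpha]$, keeping $V>\varepsilon$ at the left
and $V\le\varepsilon$ at the right endpoint. By
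Proposition~\ref{prop:basic}(c), $V$ has a Lipschitz constant $C\kappa^{-k}$ on
this interval, with $C$ independent of $k$ and $\varepsilon$. The right endpoint
satisfies \eqref{eq:accept} as soon as the interval is shorter than
$\varepsilon\kappa^{2k}/(C\bar\alpha)$.
\end{proof}

\subsection{Convergence analysis}\label{sec:analysis}

Write $d_k:=x_{k+1}-x_k$, $w_k:=D_{\alpha_k}(x_k)+v$, and $L_k:=L_{\alpha_k}\ge1$.
The characterization of the projection yields
\begin{equation}\label{eq:projection}
 -w_k-L_kd_k\in N_{\Xad}(x_{k+1}),\qquad\dual{w_k}{d_k}\le-r_k^2/L_k,\qquad
 r_k\le W+\norm v .
\end{equation}
Thus, $r_k$ is the residual of the upper-level stationarity condition, while the
condition for the control holds exactly at $(x_k,u_k)$ with multiplier
$\alpha_k$. By Proposition~\ref{prop:basic}(a), the distance from $u_k$ to the
optimal control $u(x_k)$ is at most $2C_J/(\sigma\alpha_k)$. For $\varepsilon=0$,
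we therefore measure accuracy by $\max\{r_k,1/\alpha_k\}$.

Our first lemma links the iterates to Section~\ref{sec:covering}.

\begin{lemma}\label{lem:member}
If $H$ compensates $\psi_{\alpha_k}$, then
$x_{k+1}\in Z_{r_k^2}(\psi_{\alpha_k},H;v)$.
\end{lemma}
\begin{proof}
Proposition~\ref{prop:basic}(b) gives
$\norm{D_{\alpha_k}(x_{k+1})+v-w_k}\le r_k$. For $x'\in\Xad$, we infer from
\eqref{eq:projection} that
\[
 \dual{D_{\alpha_k}(x_{k+1})+v}{x'-x_{k+1}}\ge-2r_k\norm{x'-x_{k+1}}
 \ge-\norm{x'-x_{k+1}}^2-r_k^2 .
\]
Now apply \eqref{eq:compensation} at $x_{k+1}$.
\end{proof}

The next lemma identifies limits for growing penalty parameters. A related limit
passage for minimizers of the relaxed problems is carried out in \cite{DHMW}.

\begin{lemma}\label{lem:limit}
Let Assumption~\ref{ass:box} hold. If $x_k\to\bar x$, $r_k\to0$, and
$\alpha_k\to\infty$ along a subsequence, then $(\bar x,u(\bar x))$ is
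C-stationary for \textup{(IOC)}.
\end{lemma}
\begin{proof}
All limits are taken along subsequences. The functions
$\mu_k:=\mu_{\alpha_k}(x_k)$ are bounded in $L^2(\Omega)$, so we may assume
$\mu_k\rightharpoonup\mu$, and we have $u_k\to u(\bar x)$. As $K$ is compact,
$p_k:=J'_u(x_k,u_k)-K\mu_k$ converges strongly to
$p:=J'_u(\bar x,u(\bar x))-K\mu$. Also, $z(x_k)\to z(\bar x)$ strongly. We may
assume that both convergences hold almost everywhere. By \eqref{eq:z} and
\eqref{eq:ualpha},
\[
 \sigma\mu_k=\theta_kp_k,\qquad
 \theta_k:=\int_0^1\mathbf 1_{(a,b)}
 \Bigl(z(x_k)-\frac{t\,p_k}{\alpha_k\sigma}\Bigr)\dd t\in[0,1].
\]
We may assume $\theta_k\to\theta$ weakly-$*$ in $L^\infty(\Omega)$. Then
$0\le\theta\le1$ and $\sigma\mu=\theta p$. Almost everywhere, we have
$\theta_k\to1$ on $\{a<z(\bar x)<b\}$ and $\theta_k\to0$ on
$\{z(\bar x)\notin[a,b]\}$. So \eqref{eq:theta} holds at $\bar x$, and
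$D_{\alpha_k}(x_k)\to J'_x(\bar x,u(\bar x))+T^*\mu\in D_\infty(\bar x)$. Passing
to the limit in the inclusion of \eqref{eq:projection} completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:unrelaxed}
Let Assumption~\ref{ass:box} hold, and let Algorithm~\ref{alg} be run with
$\varepsilon=0$.
\begin{enumerate}
\item For every $v\in\R^n$, the sequence $\{(x_k,u_k)\}$ is relatively compact in
 $\R^n\times L^2(\Omega)$, and each accumulation point is C-stationary for
 \textup{(IOC)}.
\item For almost every $v\in\R^n$, problem \textup{(IOC)} has only finitely many
 C-stationary points. For each such $v$ and all $x_0$, $\alpha_0$, and $\gamma$,
 the whole sequence $\{(x_k,u_k)\}$ converges strongly to one of them.
\item Let $R>0$ and $\delta\in(0,1/2]$. The first index $k$ with
 $\max\{r_k,1/\alpha_k\}\le\delta$ is at most $C\delta^{-1}\log(1/\delta)$ on
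 average over $v\in\BB_R$. The constant $C$ does not depend on $\delta$ or $x_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:upper} and \eqref{eq:projection},
\begin{equation}\label{eq:descent}
 \psi^v_{\alpha_k}(x_{k+1})\le\psi^v_{\alpha_k}(x_k)-\frac{r_k^2}{2L_k}.
\end{equation}
In view of Proposition~\ref{prop:basic}(a), the numbers
$\psi^v_{\alpha_k}(x_k)+C_0/\alpha_k$ decrease at least by the same amount. They
are bounded below, so
\begin{equation}\label{eq:sum}
 \sum_kr_k\norm{d_k}=\sum_kr_k^2/L_k<\infty .
\end{equation}
If $\alpha_k$ were eventually constant, we would get $r_k\to0$, which contradicts
Step~4. Hence, $\alpha_k\to\infty$, and Step~4 shows $\liminf r_k=0$. From
\eqref{eq:projection} and Proposition~\ref{prop:basic}(a), we obtain $d_k\to0$
and $u_k-u(x_k)\to0$. The sequence $\{(x_k,u_k)\}$ is thus relatively compact,
and its accumulation points have the form $(\bar x,u(\bar x))$.

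Fix such a point, and suppose that no subsequence of $\{(x_k,r_k)\}$ tends to
$(\bar x,0)$. Then there is $\rho>0$ such that, for large $k$,
$\norm{x_k-\bar x}\le\rho$ implies $r_k\ge\rho$. By \eqref{eq:sum}, we find a
large $k$ with $\norm{x_k-\bar x}<\rho/2$ and
$\sum_{j\ge k}r_j\norm{d_j}<\rho^2/2$. By induction,
$\norm{x_j-\bar x}\le\rho$ and $r_j\ge\rho$ for all $j\ge k$. This contradicts
$\liminf r_j=0$. Lemma~\ref{lem:limit} now proves (a).

If $(x,u(x))$ is C-stationary, then $x\in Z_0(\psi_\infty,H_\infty;v)$ by
Proposition~\ref{prop:uniform}. By Lemma~\ref{lem:cover}, this set is finite for
almost every $v$. If there are finitely many C-stationary points, then (a) and
$d_k\to0$ imply that $\{x_k\}$ converges, and so does $\{u_k\}$. This proves (b).

For (c), choose $\Lambda\ge\max\{1,R,4(W+R)^2\}$ such that Lemma~\ref{lem:cover}
applies to all functions $H_\beta$. This is possible by
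Proposition~\ref{prop:uniform}. Fix $\alpha=\alpha_0\gamma^j$ and $s\in(0,W+R)$,
and consider the indices $k$ with $\alpha_k=\alpha$ and $s<r_k\le2s$. By
Lemma~\ref{lem:member}, they satisfy
$x_{k+1}\in Z_{4s^2}(\psi_\alpha,H_\alpha;v)$. Suppose that, for $m$ of them,
$x_{k+1}$ lies in the same piece from Lemma~\ref{lem:cover}. As the iterations
with $\alpha_k=\alpha$ are consecutive, \eqref{eq:descent} gives
$(m-1)s^2/(2L_\alpha)\le36s^2$, so $m\le73L_\alpha$. The number of the indices
under consideration is therefore at most $73L_\alpha\NN_{4s^2}(v)$. On average
over $\BB_R$, this is at most
\[
 73\,L_\alpha\,(1040\Lambda/R)^n .
\]
All iterations with $\alpha_k=\alpha$ except the last one have
$1/\alpha<r_k\le W+R$. Summing over $s=2^i/\alpha<W+R$ with $i\ge0$, we see that,
on average, at most $C\alpha\log(2+\alpha)$ iterations use the parameter
$\alpha$, where $C$ is independent of $j$. The required accuracy is reached no
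later than in the last iteration which uses the first parameter
$\alpha\ge1/\delta$. This parameter is at most $\max\{\alpha_0,\gamma/\delta\}$,
and summation over $j$ proves (c).
\end{proof}

We turn to the relaxed problem. In view of \eqref{eq:Gamma}, \eqref{eq:accept},
and \eqref{eq:projection}, the pair $(x_{k+1},u_k)$ solves \eqref{eq:KKT} with
$\lambda=\alpha_k$ up to a residual of order $r_k+\tau_k$. It is thus enough to
count the iterations in which $r_k$ is large.

\begin{theorem}\label{thm:relaxed}
Let Algorithm~\ref{alg} be run with $\varepsilon>0$.
\begin{enumerate}
\item For every $v\in\R^n$, all pairs $(x_{k+1},u_k)$ are feasible for
 \eqref{eq:IOC}, and $r_k\to0$. The sequence $\{(x_k,u_k)\}$ has weak
 accumulation points, and each of them is stationary for \eqref{eq:IOC}.
\item For almost every $v\in\R^n$, the following holds for every run. The whole
 sequence $\{x_k\}$ converges. Moreover, $\{u_k\}$ converges strongly, or else
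 every weak accumulation point of $\{(x_k,u_k)\}$ is a global minimizer of
 \eqref{eq:IOC}.
\item Let $R>0$ and $\delta\in(0,1/2]$. The number of all $k$ with $r_k>\delta$
 is at most $C_\varepsilon\log(1/\delta)$ on average over $v\in\BB_R$, where
 $C_\varepsilon$ does not depend on $\delta$, on $x_0$, or on the choices made in
 Step~2. Under Assumption~\ref{ass:box}, one can take
 $C_\varepsilon=C\varepsilon^{-1/2}$ for all $\varepsilon\in(0,1]$, with $C$
 independent of $\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Feasibility follows from \eqref{eq:Gamma} and \eqref{eq:accept}. For $x\in\Xad$,
let
\[
 \Phi(x):=\min\{J(x,u)\mid u\in\Uad,\ g(x,u)\le\varepsilon\}.
\]
As $\Uad$ is weakly compact while $J$ and $g$ are weakly lower semicontinuous,
the minimum is attained and $\Phi$ is lower semicontinuous. Clearly,
$\Phi\ge\psi_\alpha-\alpha\varepsilon$ for all $\alpha>0$. Put
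$\vartheta_k:=J^v(x_{k+1},u_k)$. By \eqref{eq:accept} and \eqref{eq:upper},
\[
 \Phi^v(x_{k+1})\le\vartheta_k\le\psi^v_{\alpha_k}(x_k)-\alpha_k\varepsilon
 +\dual{w_k}{d_k}+\frac{L_k}2\norm{d_k}^2+\tau_k .
\]
Estimating the right-hand side by \eqref{eq:projection} and by \eqref{eq:lower},
respectively, we obtain
\begin{align}
 \Phi^v(x_{k+1})&\le\vartheta_k\le\Phi^v(x_k)-\frac{r_k^2}{2L_k}+\tau_k,
 \label{eq:descent2}\\
 \Phi^v(x_{k+1})&\le\psi^v_{\alpha_k}(x_{k+1})-\alpha_k\varepsilon+r_k^2+\tau_k .
 \label{eq:tight}
\end{align}
Since $\sum_k\tau_k<\infty$ and $L_k\le L_{\bar\alpha}$, estimate
\eqref{eq:descent2} shows that $\{\vartheta_k\}$ converges and that $r_k\to0$.
Hence, $d_k\to0$. Combining \eqref{eq:tight} with Lemma~\ref{lem:member} and
$\Phi\ge\psi_{\alpha_k}-\alpha_k\varepsilon$, we also find
\begin{equation}\label{eq:member2}
 x_{k+1}\in Z_{2r_k^2+\tau_k}(\Phi,H;v)\qquad
 \text{whenever $H$ compensates $\psi_{\alpha_k}$.}
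\end{equation}

The iterates are bounded, so they have weak accumulation points. Let
$(x_k,u_k)\rightharpoonup(\bar x,\bar u)$ and $\alpha_k\to\lambda$ along a
subsequence. Then $(\bar x,\bar u)$ is feasible. If $\lambda>0$,
Proposition~\ref{prop:basic}(c) gives $u_k\to\bar u=u_\lambda(\bar x)$ strongly
along this subsequence. From \eqref{eq:Gamma} and \eqref{eq:accept}, we get
$g(\bar x,\bar u)=\varepsilon$, and the limit in \eqref{eq:projection} completes
the verification of \eqref{eq:KKT}. If $\lambda=0$, then \eqref{eq:lower} and
\eqref{eq:projection} give, for each $(x,u)\in\Xad\times\Uad$,
\[
 J^v(x,u)+\alpha_kg(x,u)\ge\psi^v_{\alpha_k}(x)
 \ge\psi^v_{\alpha_k}(x_k)-o(1)\ge J^v(x_k,u_k)-o(1).
\]
So $(\bar x,\bar u)$ minimizes $J^v$ on $\Xad\times\Uad$. It is thus a global
minimizer of \eqref{eq:IOC} and satisfies \eqref{eq:KKT} with $\lambda=0$. This
proves (a).

The function $\bar H:=\frac12\bar\alpha L_E\norm\cdot^2$ compensates all
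$\psi_{\alpha_k}$ and can be chosen independently of $v\in\BB_R$. By
\eqref{eq:member2} and lower semicontinuity of $\Phi$, all accumulation points of
$\{x_k\}$ lie in $Z_0(\Phi,\bar H;v)$. By Lemma~\ref{lem:cover}, this set is
finite for almost every $v$, and then $\{x_k\}$ converges to some $\bar x$. If
$\alpha_k\to0$, we have just seen that all weak accumulation points are global
minimizers. Otherwise, $\{\alpha_k\}$ has an accumulation point $\lambda>0$. By
the above, $\bar u:=u_\lambda(\bar x)$ satisfies $g(\bar x,\bar u)=\varepsilon$
and $J^v(\bar x,\bar u)=\lim_j\vartheta_j$. Strong convexity of the subproblem
gives, for all $k$,
\[
 \frac{\lambda\sigma}2\norm{u_k-\bar u}^2
 \le\bigl(J^v(\bar x,u_k)-\lim\nolimits_j\vartheta_j\bigr)
 +\lambda\bigl(g(\bar x,u_k)-\varepsilon\bigr).
\]
Since $x_{k+1}\to\bar x$ and $g(x_{k+1},u_k)\le\varepsilon$, the upper limit of
the right-hand side is nonpositive. As $R$ is arbitrary, (b) follows.

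For (c), discard the first $k_0=O(\log(1/\delta))$ iterations, where $k_0$ is
chosen such that $\sum_{k\ge k_0}\tau_k\le\delta^2$. Let $I$ be a bounded
interval, let $H$ compensate $\psi_\alpha$ for all $\alpha\in I$, and put
$L:=\sup_{\alpha\in I}L_\alpha$. For $s\in[\delta,W+R)$, consider the indices
$k\ge k_0$ with $\alpha_k\in I$ and $s<r_k\le2s$. By \eqref{eq:member2}, they
satisfy $x_{k+1}\in Z_{9s^2}(\Phi,H;v)$. If $m$ of them belong to the same piece
from Lemma~\ref{lem:cover}, then \eqref{eq:descent2} gives
$(m-1)s^2/(2L)\le81s^2+\delta^2$, so $m\le165L$. On average, there are thus at
most $165L(1040\Lambda/R)^n$ such indices, where $\Lambda\ge\max\{R,9(W+R)^2\}$
is admissible for $H$ in Lemma~\ref{lem:cover}. Taking $I=(0,\bar\alpha]$ and
$H=\bar H$ and summing over $s=2^i\delta$ proves the first claim.

Under Assumption~\ref{ass:box}, we use instead $I=(0,2]$ with
$H=L_E\norm\cdot^2$, together with the intervals $I=[\beta,2\beta]$ with
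$H=H_\beta$ for $\beta=2,4,8,\ldots$ below $\bar\alpha$. By
Proposition~\ref{prop:uniform}, one $\Lambda$ serves for all of them,
independently of $\varepsilon$. For $\varepsilon\le1$, the corresponding numbers
$L$ add up to $O(\bar\alpha)=O(\varepsilon^{-1/2})$, and $k_0$ can be chosen
independently of $\varepsilon$. This proves the second claim.
\end{proof}

\begin{remark}
Strong convergence of the controls implies strong convergence of the states
$Su_k$ in $\YY$. For a given problem, genericity can be enforced by adding a
random $v\in\BB_R$, which changes the upper-level stationarity condition by at
most $R$. The constants in the iteration bounds contain the factor $R^{-n}$, so
these bounds are meaningful for a moderate number of parameters. Finally,
C-stationarity should not be confused with Clarke stationarity of
$\psi^v_\infty$, which deterministic penalty iterations can fail to attain, see
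\cite{YJY}.
\end{remark}

\section{An example and discussion}\label{sec:example}

We show that the exceptional null set in Theorem~\ref{thm:relaxed}(b) cannot be
removed, even for smooth data in finite dimensions. The construction embeds a
variant of the ``Mexican hat'' function, see \cite{AMA}, into the model.

Let $n=2$, $\UU=\YY=\VV=\R^3$, $Su=u$, $Ex=(2x,0)$, $\sigma=1$, $\varepsilon=3$,
and $v=0$. Let $\Xad$ be the closed unit disc, and let $\Uad$ be the closed ball
of radius $2$ around $(0,0,-3)$. With
\[
 \varrho(x):=\Bigl(\bigl(\sqrt{9+\norm x^2}-2\bigr)^2+3\Bigr)^{1/2},
\]
we have $g(x,u)-\varepsilon=\norm{u-(x,0)}^2-\varrho(x)^2$. For $x\in\Xad$, the
point $(x,-\varrho(x))$ belongs to $\Uad$, so the smallest third component of a
feasible control is $-\varrho(x)$. For $\norm x<1$, put
\[
 s:=\frac1{1-\norm x^2},\qquad
 m(x):=\exp\bigl(-s-2\dual x{(\cos s,\sin s)}\bigr),
\]
and put $m(x):=0$ otherwise. Then $m$ is smooth with compact support. The Hessian
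of $\varrho$ is bounded and everywhere positive definite. Hence, for small $c>0$,
the objective $F(x,y,u):=\dual{(0,0,1)}u+\varrho(x)+c\,m(x)$ satisfies
Assumption~\ref{ass:standing}, and $\Phi=c\,m$ on $\Xad$.

As $\alpha\downarrow0$, we have $u_\alpha(x_k)\to(0,0,-5)$, where the gap exceeds
$23$ for all $x\in\Xad$. By \eqref{eq:Gamma} and the intermediate value theorem,
Step~2 can thus be carried out with $V_k=\varepsilon$. For such a run,
\eqref{eq:descent2} holds without $\tau_k$. So $m(x_k)$ is nonincreasing, and
$\norm{d_k}^2\le2c\,m(x_k)$. Let $s_k$ be the value of $s$ at $x_k$, and note that
$|s+\log m|\le2$. If $\norm{x_0}<1$ and $s_0$ is large, induction shows that
$\norm{x_k}<1$, $s_k\ge s_0-4\ge2$, and $\norm{d_k}^2\le2c\exp(2-s_k)$ for all
$k$.

Suppose that $x_k\to\bar x$. In polar coordinates $(r,\phi)$ with
$r=\sqrt{1-1/s}$, we have $-\log m=s+2r\cos(\phi-s)$. Applying
$\partial_s+\partial_\phi$ gives $1+\cos(\phi-s)/(rs^2)$, which is positive for
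$s\ge2$. So $m$ has no critical point with $2\le s<\infty$. Since
$\bar x\in Z_0(\Phi,\bar H;0)$, this forces $\norm{\bar x}=1$. Consequently,
$s_k\to\infty$, and the bound on $d_k$ gives $s_{k+1}-s_k\to0$. If $\bar\phi$ is
the polar angle of $\bar x$, then
\[
 -\log m(x_k)=s_k+2\cos(\bar\phi-s_k)+o(1).
\]
The left-hand side is nondecreasing in $k$, whereas
$s\mapsto s+2\cos(\bar\phi-s)$ drops by a fixed positive amount in every period.
This is a contradiction, so $\{x_k\}$ diverges.

\section{Conclusion}\label{sec:conclusion}

With modified parameter rules, the penalty-type iteration of \cite{MMR} computes
C-stationary points of the unrelaxed inverse optimal control problem with control
bounds, and no constraint qualification is needed. For almost every linear term
in the objective, the whole sequence converges strongly, and the average number
of iterations is almost linear in the inverse accuracy. For the relaxed problem,
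the parameters converge generically under the original assumptions, and the
average number of iterations is logarithmic in the inverse accuracy.

Several questions remain open. The constants obtained from
Proposition~\ref{prop:inverse} are not explicit, and it would be useful to bound
them uniformly over a family of discretizations. Theorem~\ref{thm:unrelaxed}
gives a rate for the residual but not for the distance to the limit. Finally, we
assumed exact solutions of all subproblems, and the covering argument is
restricted to finitely many upper-level variables.

\end{document}
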